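\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.13in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,mathtools,xcolor}
\usepackage[colorlinks=true,linkcolor=teal!55!black,citecolor=teal!55!black,urlcolor=teal!55!black]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\SO}{SO}
\title{Why Does the Mean Projector Decide Gaussian Accuracy in Randomized SVD? An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
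\begin{document}
\maketitle

\begin{abstract}
Many sketches perform as well as a Gaussian sketch in randomized SVD.
Yang recently characterized this agreement for Haar distributed right
singular vectors: at fixed sketch width, the mean relative error matches
the Gaussian mean asymptotically, uniformly over spectra, exactly when the
mean projector of the sketch tends to zero in operator norm. The known
proof rests on a Brascamp--Lieb inequality for the rotation group, which in
turn is proved by heat flow. We prove the whole theorem, with the same or
smaller constants, without either tool. On polynomials of bounded degree,
the functions that attain the best constant in the required variance
inequality form a linear space closed under rotational derivatives.
Applying Cauchy--Schwarz to these derivatives bounds the constant.
For the converse we use a weak spike, on which the mean error is nearly an
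affine function of the mean projector.

\par\medskip\noindent
\textbf{Keywords:} randomized SVD, randomized sketching, mean projector,
Haar measure, variance inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

In computations with the randomized SVD, the choice of sketch often has
little effect on the error. Halko, Martinsson, and Tropp saw this for
subsampled Fourier transforms \cite[Section~7.4]{halko2011}, and Epperly
and Webber saw it for six dense, sparse, and trigonometric sketches
\cite[Section~3.2]{epperlyWebber2026}.

To state the comparison, let $A$ have $n$ columns and singular values
$\sigma_1\ge\dots\ge\sigma_n\ge0$. A sketch enters the algorithm only
through its column space $\mathcal S\subseteq\R^n$. Writing $P_{\mathcal X}$
for the orthogonal projector onto a subspace $\mathcal X$, define the
relative error at target rank $k$ by
\begin{equation}\label{eq:residual}
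 \mathcal R_k(A,\mathcal S)\coloneqq
 \frac{\|(I-P_{A\mathcal S})A\|_F^2}{\tau_k^2},
 \qquad \tau_k^2\coloneqq\sum_{i>k}\sigma_i^2>0 .
\end{equation}
The observed agreement cannot hold on every input, because a sketch with
finitely many outcomes has unbounded worst-case mean error
\cite[Appendix~A]{yang2026}. Yang \cite{yang2026} determined when it holds
on typical inputs. The answer involves only the first moment of
$P_{\mathcal S}$, yet the proof passes through a nonlinear correlation
inequality on $\SO(n)$. Is there an argument as elementary as the
criterion? This note gives one.

\subsection{The two mean errors on a fixed input}

Left singular vectors play no role in \eqref{eq:residual}, so take
$A=\Sigma V^T$ with $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$ and $V\in O(n)$.
Let $\mathcal S$ be a random $\ell$-dimensional subspace, and let
$\mathcal S_G$ be the range of a standard Gaussian $n\times\ell$ matrix $G$.
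The quantities to be compared are
\[
 F_\Sigma(V)\coloneqq\E_{\mathcal S}\mathcal R_k(\Sigma V^T,\mathcal S),
 \qquad
 g_\Sigma\coloneqq\E_G\mathcal R_k(\Sigma V^T,\mathcal S_G)
 =\E_G\mathcal R_k(\Sigma,\mathcal S_G).
\]
Throughout, $V$ is Haar distributed on $O(n)$ and independent of
$\mathcal S$. Then $\E_VF_\Sigma(V)=g_\Sigma$ for every sketch law, and the
issue is how far $F_\Sigma(V)$ strays from its average.

\subsection{The geometric criterion}

In the notation of \cite{yang2026}, put
\[
 M\coloneqq\E P_{\mathcal S},\qquad
 \rho_n\coloneqq\|M\|_{\op},\qquad
 D_n\coloneqq\sup_{\Sigma:\,\tau_k>0}\E_V|F_\Sigma(V)-g_\Sigma| .
\]

\begin{theorem}[{Yang \cite[Theorem~1.1]{yang2026}}]\label{thm:criterion}
Let $k\ge1$ and $p\ge2$ be fixed, and put $\ell=k+p$. In each dimension
$n\ge\ell$, let the $\ell$-dimensional sketch space $\mathcal S$ have any law.

\smallskip\noindent
\textup{(i) Variance comparison.} Whenever $\tau_k>0$,
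\begin{equation}\label{eq:variance-comparison}
 \Var_VF_\Sigma(V)\le2\rho_n\Var_G\mathcal R_k(\Sigma,\mathcal S_G).
\end{equation}

\smallskip\noindent
\textup{(ii) Uniform $L^1$ agreement.} If $1<r\le2$ and $2r<p+1$, then
$D_n\le C_{k,p,r}\,\rho_n^{1-1/r}$. For $p\ge4$ this includes
$D_n\le C_{k,p}\sqrt{\rho_n}$. As $n\to\infty$,
\begin{equation}\label{eq:criterion}
 \rho_n\to0\quad\Longleftrightarrow\quad D_n\to0 .
\end{equation}

\smallskip\noindent
\textup{(iii) Uniform $L^2$ agreement.} If $p\ge4$, then
\begin{equation}\label{eq:second-moment}
 \sup_{\Sigma:\,\tau_k>0}\E_V|F_\Sigma(V)-g_\Sigma|^2\le C_{k,p}^2\,\rho_n ,
\end{equation}
and the left side tends to zero if and only if $\rho_n\to0$.

\smallskip\noindent
The constants depend only on their subscripts.
\end{theorem}

\paragraph{The proof in outline.}
The main difficulty is \eqref{eq:variance-comparison}. For a
\emph{matrix} whose columns lie in the sketch space, averaging over the
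sketch gains a factor $\rho_n$ in squared norm, by Cauchy--Schwarz. The error
is a scalar, so this does not apply to it. However, the gradient of any
smooth function of the sketch space is the difference between such a matrix
and its transpose. We pass from functions to gradients by symmetry: if a
polynomial attains the best constant in the variance inequality, then so do
its rotations, and hence so do the entries of its gradient.

A Gaussian moment bound and H\"older's inequality then give the upper bounds
in (ii) and (iii). For the converse, a weak spike in direction $v$ makes the
mean error nearly an affine function of $v^TMv$. Thus $D_n\to0$ forces
$n\,v^TMv$ to concentrate, which a large eigenvalue of $M$ would prevent.

\paragraph{Constants.}
With $K_{k,p,r}$ as in Lemma~\ref{lem:moment}, we obtain
$C_{k,p,r}=2^{1/r}K_{k,p,r}$, against $3\cdot2^{1-1/r}K_{k,p,r}$ in
\cite{yang2026}. The constant $C_{k,p}=\sqrt2\,K_{k,p,2}$ is unchanged.

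\subsection{Relation to previous results}

Yang deduces \eqref{eq:variance-comparison} from the Brascamp--Lieb
inequality on $\SO(n)$ of Barthe, Cordero-Erausquin, Ledoux, and Maurey
\cite{barthe2011}. The deduction expands that inequality to second order for
finitely supported sketches, reaches general sketches through empirical
measures, and then moves from $\SO(n)$ to $O(n)$. The inequality itself
comes from a pointwise gradient estimate and an interpolation along the heat
semigroup, a method that Carlen, Lieb, and Loss had used on the sphere
\cite{carlen2004}. Of this chain we keep only the pointwise estimate. It
appears below as \eqref{eq:pointwise}, with its proof, and is a dual form of
the computation in \cite[Section~3.2.1]{barthe2011}. The extremal argument
replaces all the other steps.

Variance inequalities of this kind occur elsewhere. Courtade obtains one for
Gaussian measure by linearizing an entropy inequality
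\cite[Corollary~1]{courtade2024}. For blocks of coordinates on the sphere,
Carlen, Carvalho, and Loss diagonalize correlation operators by Jacobi
polynomials \cite[Section~6]{carlen2014}. We also reduce to polynomials, but
compute no eigenfunction or eigenvalue. We use only the standard principle
that the eigenspaces of an invariant quadratic form are invariant.

The remaining steps stay closer to \cite{yang2026}. Lemma~\ref{lem:moment}
is Yang's Lemma~3.2. We prove it by applying the construction behind
\cite[Theorem~9.1]{halko2011} one column at a time, together with the
chi-square distance that Yang also uses, so that no inverse Wishart trace
has to be estimated. H\"older's inequality takes the place of Yang's
truncation. Testing the converse on a single spike is Yang's idea as well.
Letting the spike be weak removes the need for the covariance calculation in
\cite[Section~3.4]{yang2026}. None of the results cited here is assumed in
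our proof.

Section~\ref{sec:prelims} sets up three elementary facts, and
Section~\ref{sec:proof} proves the theorem. Section~\ref{sec:applications}
records the resulting bounds for common sketches.
Section~\ref{sec:discussion} recovers a lower bound that Yang states
alongside the theorem and comments on the factor two.

\section{Geometry and preliminaries}\label{sec:prelims}

If $n=\ell$, all errors vanish, so we assume $n>\ell$. For matrices we write
$\langle B,C\rangle=\tr(B^TC)$.

\subsection{What the mean projector controls}

Let $P$ be a random orthogonal projector and $W$ a bounded random matrix
with $PW=W$. Then
\begin{equation}\label{eq:CS}
 \|\E W\|_F^2\le\|\E P\|_{\op}\;\E\|W\|_F^2 .
\end{equation}
Indeed, for $B=\E W$, Cauchy--Schwarz gives
$\|B\|_F^4=(\E\langle PB,W\rangle)^2\le\E\|PB\|_F^2\;\E\|W\|_F^2$, and
$\E\|PB\|_F^2=\langle B,(\E P)B\rangle\le\|\E P\|_{\op}\|B\|_F^2$.

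\subsection{The error as a function of a projector}

Regard $\Gr(\ell,n)$ as the compact set of orthogonal projectors of rank
$\ell$. Let $\mu$ be the law of $P_{\mathcal S}$ and $\nu$ the uniform law,
which is that of $P_{\mathcal S_G}$. The matrix $U\coloneqq V^T$ is Haar
distributed on $O(n)$. For a function $f$ on $\Gr(\ell,n)$, with scalar or
matrix values, put
\[
 Tf(U)\coloneqq\int f(UPU^T)\,d\mu(P).
\]
Norms $\|\cdot\|_r$ refer to $\nu$ for functions of $P$ and to Haar measure
for functions of $U$. Since $UPU^T$ has law $\nu$ for every fixed $P$,
Fubini's theorem and Jensen's inequality give
\begin{equation}\label{eq:center}
 \E\,Tf=\int f\,d\nu,\qquad \|Tf\|_2\le\|f\|_2
 \qquad(f\in L^2(\nu)).
\end{equation}
The function of interest is
\[
 f_\Sigma(P)\coloneqq\mathcal R_k(\Sigma,\range P)
 =\tau_k^{-2}\min_{B\in\R^{n\times n}}\|\Sigma-\Sigma PB\|_F^2 .
\]
It is bounded, and it is Borel because an infimum of continuous functions is
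upper semicontinuous. From
$\mathcal R_k(\Sigma U,\mathcal S)=\mathcal R_k(\Sigma,U\mathcal S)$ we get
$F_\Sigma(V)=Tf_\Sigma(U)$, while $g_\Sigma=\int f_\Sigma\,d\nu$.

\subsection{A calculation on the sphere}

Write a uniform unit vector as $v=z/\|z\|$ with $z\sim N(0,I_n)$, and put
$\xi_n\coloneqq nv_1^2$. In the product $z_1^2=(\|z\|^2/n)\,\xi_n$ the
factors are independent, and the first has mean one and tends to one in
probability. Hence $\E\xi_n=1$, the law of $\xi_n$ tends to $\chi_1^2$, and
$\E\xi_n^m\le\E z_1^{2m}$ for $m\ge1$ by Jensen's inequality. For fixed
$P\in\Gr(\ell,n)$, the variable $X=n\,v^TPv$ is a sum of $\ell$ terms, each
distributed as $\xi_n$. By Minkowski's inequality,
\begin{equation}\label{eq:sphere}
 \E X=\ell,\qquad \E X^2\le3\ell^2,\qquad \E X^3\le15\ell^3 .
\end{equation}

\section{Proof of the criterion}\label{sec:proof}

We take parts (i), (ii), and (iii) in turn.

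\subsection{Variance comparison}

Part (i) is the case $f=f_\Sigma$ of the following lemma.

\begin{lemma}\label{lem:variance}
Every real $f\in L^2(\nu)$ satisfies $\Var_U(Tf)\le2\rho_n\Var_\nu(f)$.
\end{lemma}

\begin{proof}
Polynomials in the entries of $P$ are dense in $L^2(\nu)$ by the Weierstrass
theorem. By \eqref{eq:center}, it therefore suffices to fix $d\ge1$ and work
in the finite-dimensional space $\mathcal P$ of mean-zero functions on
$\Gr(\ell,n)$ given by polynomials of degree at most $d$. Let $\lambda$ be
the maximum of $\|Tf\|_2^2/\|f\|_2^2$ over nonzero $f\in\mathcal P$. We must
show that $\lambda\le2\rho_n$.

\smallskip\noindent
\emph{Derivatives of an extremal function are extremal.} The set
\[
 \mathcal E\coloneqq\{f\in\mathcal P:\ \|Tf\|_2^2=\lambda\|f\|_2^2\}
\]
is a linear space, being the null set of the positive semidefinite form
$\lambda\|f\|_2^2-\|Tf\|_2^2$. For $R\in O(n)$, replacing $f(P)$ by
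$f(RPR^T)$ replaces $Tf(U)$ by $Tf(RU)$. This preserves $\mathcal P$ and both
norms, so it preserves $\mathcal E$. Fix a nonzero $f\in\mathcal E$. As
$\mathcal E$ is finite-dimensional, it contains the limit of difference
quotients
\[
 \partial_Lf(P)\coloneqq\frac{d}{dt}\Big|_{t=0}f(e^{tL}Pe^{-tL})
\]
for every skew-symmetric matrix $L$.

Represent $f$ by a polynomial on the symmetric matrices, and let the
symmetric matrix $H=H(P)$ be its gradient. By the chain rule,
\[
 \partial_Lf(P)=\langle H,LP-PL\rangle=\langle\Phi(P),L\rangle,
 \qquad \Phi(P)\coloneqq HP-PH .
\]
The matrix $\Phi$ is skew-symmetric, so the choice $L=e_ie_j^T-e_je_i^T$
shows that each entry $\Phi_{ij}$ lies in $\mathcal E$. Summing over the
entries gives
\begin{equation}\label{eq:extremal}
 \E_U\|T\Phi(U)\|_F^2=\lambda\int\|\Phi\|_F^2\,d\nu .
\end{equation}
The integral is positive. Otherwise every $\partial_Lf$ would vanish
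identically, and $f$ would be invariant under plane rotations. Products of
these act transitively on $\Gr(\ell,n)$, so $f$ would be constant, hence zero.

\smallskip\noindent
\emph{Averaging contracts derivatives.} Put $W(P)\coloneqq PH(I-P)$. Then
$PW=W$ and $\Phi=W^T-W$. Also $\|\Phi\|_F^2=2\|W\|_F^2$, because $W^2=0$. For
fixed $U$ and $P\sim\mu$, the projector $UPU^T$ has mean $UMU^T$, whose norm
is $\rho_n$. The triangle inequality and \eqref{eq:CS} therefore give
\begin{equation}\label{eq:pointwise}
 \begin{aligned}
 \|T\Phi(U)\|_F^2\le4\|TW(U)\|_F^2
 &\le4\rho_n\int\|W(UPU^T)\|_F^2\,d\mu(P)\\
 &=2\rho_n\int\|\Phi(UPU^T)\|_F^2\,d\mu(P).
 \end{aligned}
\end{equation}
The last expression has mean $2\rho_n\int\|\Phi\|_F^2\,d\nu$ over $U$.
Comparison with \eqref{eq:extremal} yields $\lambda\le2\rho_n$.
\end{proof}

\subsection{A moment bound, one column at a time}

\begin{lemma}\label{lem:moment}
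Let $Z\sim N(0,1)$ and $Y\sim\chi^2_{p+1}$ be independent. If
$1\le r<(p+1)/2$ and $\tau_k>0$, then
\[
 \|f_\Sigma\|_r\le K_{k,p,r}\coloneqq1+k\,\|Z^2/Y\|_{L^r}<\infty .
\]
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_n\in\R^\ell$ be the rows of $G$. For $j\le k$, let $y_j$ be
the component of $z_j$ orthogonal to the other $k-1$ vectors among
$z_1,\dots,z_k$, and put $c_j\coloneqq y_j/\|y_j\|^2$. Conditioning on those
vectors shows that $\|y_j\|^2$ is chi-square with $\ell-k+1=p+1$ degrees of
freedom. For $i\le k$ we have $z_i^Tc_j=\delta_{ij}$. For $i>k$ the row $z_i$
is independent of $c_j$, so $(z_i^Tc_j)^2$ has the law of $Z^2/Y$.

For $j\le k$, approximate the $j$th column of $\Sigma$ by
$\Sigma Gc_j\in\Sigma\mathcal S_G$, which matches it in the first $k$
coordinates. Approximate the other columns by zero. Orthogonal projection
does at least as well, so
\[
 \mathcal R_k(\Sigma,\mathcal S_G)
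 \le1+\sum_{j\le k}\sum_{i>k}\frac{\sigma_i^2}{\tau_k^2}\,(z_i^Tc_j)^2 .
\]
The coefficients in the double sum add up to $k$, and Minkowski's inequality
gives the bound. It is finite because the density of $Y$ is proportional to
$y^{(p-1)/2}e^{-y/2}$.
\end{proof}

\subsection{\texorpdfstring{Uniform $L^1$ bounds}{Uniform L1 bounds}}

Let $s(U)$ be the sign of $Tf_\Sigma(U)-g_\Sigma$. With $P\sim\mu$
independent of $U$, define a function $w$ on $\Gr(\ell,n)$ by
$w(UPU^T)=\E[\,s(U)-\E s\mid UPU^T\,]$. Then $|w|\le2$ and
\[
 \int hw\,d\nu=\Cov(Th,s)\qquad\text{for all }h\in L^2(\nu).
\]
Taking $h=w$ and using Lemma~\ref{lem:variance} gives
$\|w\|_2^2\le\sqrt{2\rho_n}\,\|w\|_2$. For $q=r/(r-1)\ge2$, it follows that
$\|w\|_q^q\le2^{q-2}\|w\|_2^2\le2^{q-1}\rho_n$. Now take $h=f_\Sigma$. By
H\"older's inequality and Lemma~\ref{lem:moment},
\begin{equation}\label{eq:rate}
 \E_V|F_\Sigma(V)-g_\Sigma|=\int f_\Sigma w\,d\nu
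 \le\|f_\Sigma\|_r\|w\|_q\le2^{1/r}K_{k,p,r}\,\rho_n^{1-1/r}.
\end{equation}
We may take $r=2$ when $p\ge4$, and $r=5/4$ for every $p\ge2$. This proves
both bounds in (ii) and the forward implication in \eqref{eq:criterion}.

\subsection{A weak spike detects the mean projector}\label{sec:spike}

Let $\Sigma^2=I+\gamma e_1e_1^T$ with $\gamma>0$, so that $\tau_k^2=n-k$.
The vector $v\coloneqq Ve_1$ is uniform on the sphere. Put
$t\coloneqq v^TP_{\mathcal S}v=\|P_{U\mathcal S}e_1\|^2$ and $X\coloneqq nt$.
Choose an orthonormal basis $q_1,\dots,q_\ell$ of $U\mathcal S$ with
$q_2,\dots,q_\ell\perp e_1$, so that $(e_1^Tq_1)^2=t$. The matrix $\Sigma$
fixes $q_2,\dots,q_\ell$, and $\Sigma q_1$ is orthogonal to them. The
captured energy is therefore
\[
 \tr(P_{\Sigma U\mathcal S}\Sigma^2)
 =\ell+\gamma\,\frac{(e_1^T\Sigma q_1)^2}{\|\Sigma q_1\|^2}
 =\ell+\frac{\gamma(1+\gamma)t}{1+\gamma t}.
\]
Subtracting this from $\tr\Sigma^2=n+\gamma$ and taking
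$\gamma=\varepsilon n$, we find
\begin{equation}\label{eq:spike}
 \mathcal R_k(\Sigma V^T,\mathcal S)
 =\frac{n+\varepsilon n-\ell}{n-k}
 -\frac{\varepsilon(1+\varepsilon n)}{n-k}\,\psi_\varepsilon(X),
 \qquad \psi_\varepsilon(x)\coloneqq\frac{x}{1+\varepsilon x}.
\end{equation}

Consider the seminorm $N(h)\coloneqq\E_v|\E_{\mathcal S}h(X)-\E h(X)|$, which
is at most $2\,\E|h(X)|$. The coefficient of $\psi_\varepsilon$ in
\eqref{eq:spike} exceeds $\varepsilon^2$ in absolute value, so
$N(\psi_\varepsilon)\le D_n/\varepsilon^2$ for every $\varepsilon>0$. For
$x\ge0$, the function $\psi_0(x)=x$ differs from $\psi_\varepsilon(x)$ by at
most $\varepsilon x^2$. Hence, by \eqref{eq:sphere},
\begin{equation}\label{eq:linear}
 \E_v|n\,v^TMv-\ell|=N(\psi_0)\le\frac{D_n}{\varepsilon^2}+6\ell^2\varepsilon .
\end{equation}

Suppose that $D_n\to0$. Since $\varepsilon$ is arbitrary, the left side of
\eqref{eq:linear} tends to zero. A unit eigenvector $u$ of $M$ for $\rho_n$
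gives $v^TMv\ge\rho_n(u^Tv)^2$. If $\rho_n\ge\delta>0$ along a subsequence,
then along that subsequence
\[
 \E_v|n\,v^TMv-\ell|\ge\Pr\{\delta\xi_n\ge\ell+1\}
 \longrightarrow\Pr\{\delta\chi_1^2\ge\ell+1\}>0,
\]
a contradiction. Thus $\rho_n\to0$, and part (ii) is proved.

\subsection{\texorpdfstring{Uniform $L^2$ bound}{Uniform L2 bound}}

Let $p\ge4$. Cauchy--Schwarz, part (i), and Lemma~\ref{lem:moment} with $r=2$
give
\[
 D_n^2\le\sup_{\Sigma:\,\tau_k>0}\E_V|F_\Sigma(V)-g_\Sigma|^2
 \le2K_{k,p,2}^2\,\rho_n .
\]
The second inequality is \eqref{eq:second-moment}, and the two together
reduce the equivalence in (iii) to \eqref{eq:criterion}. The proof of
Theorem~\ref{thm:criterion} is complete.\qed

\section{Consequences for common sketches}\label{sec:applications}

We restate Yang's two main applications
\cite[Corollaries~4.1 and~4.2]{yang2026} with the constant in \eqref{eq:rate}.

\begin{corollary}
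Suppose that $\mathcal S$ is spanned by $\ell$ distinct rows of an orthogonal
matrix, chosen uniformly and independently of the matrix, or that the law of
$\mathcal S$ is invariant under signed permutations of the coordinates. Then
\[
 D_n\le2^{1/r}K_{k,p,r}\,(\ell/n)^{1-1/r}\qquad(1<r\le2,\ 2r<p+1).
\]
\end{corollary}

\begin{proof}
In the first case each vector of an orthonormal basis is included with
probability $\ell/n$. In the second, $M$ has trace $\ell$ and commutes with
all signed permutations. Either way $M=(\ell/n)I$, and \eqref{eq:rate} applies.
\end{proof}

The first case covers uniform coordinate sampling and the subsampled
randomized Hadamard and cosine transforms. The second covers matrices with
iid symmetric entries, conditioned on full column rank.

\section{Discussion}\label{sec:discussion}

The two remarks below are not needed for Theorem~\ref{thm:criterion}.

\subsection{Do weak spikes give a quantitative converse?}

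Yang also shows that $D_n\ge c_\ell(\rho_n-\ell/n)^2$ for large $n$
\cite[Eq.~(1.10)]{yang2026}. Two weak spikes give such a bound for every
$n>\ell$. Keep the notation of Section~\ref{sec:spike}. For $x\ge0$,
\[
 0\le x-2\psi_\varepsilon(x)+\psi_{2\varepsilon}(x)
 =\frac{2\varepsilon^2x^3}{(1+\varepsilon x)(1+2\varepsilon x)}
 \le2\varepsilon^2x^3 .
\]
Thus $N(\psi_0)\le\frac94D_n\varepsilon^{-2}+60\ell^3\varepsilon^2$ by
\eqref{eq:sphere}, and optimizing over $\varepsilon$ gives
$N(\psi_0)^2\le540\,\ell^3D_n$. Next expand $v$ in an eigenbasis of $M$ that
contains $u$. Given $\xi=n(u^Tv)^2$, the other $n-1$ squared coordinates have
equal means, so
\[
 \E[\,n\,v^TMv-\ell\mid\xi\,]
 =\rho_n\xi+(\ell-\rho_n)\frac{n-\xi}{n-1}-\ell
 =\frac{n\rho_n-\ell}{n-1}\,(\xi-1).
\]
Here $n\rho_n\ge\tr M=\ell$. Jensen's inequality now gives
$N(\psi_0)\ge c\,(\rho_n-\ell/n)$, where
$c\coloneqq\inf_{n\ge2}\E|\xi_n-1|$. This absolute constant is positive,
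because neither the variables $\xi_n$ nor their limit in law are constant.
Consequently,
\[
 D_n\ge\frac{c^2}{540\,\ell^3}\Bigl(\rho_n-\frac{\ell}{n}\Bigr)^2 .
\]

\subsection{Can the factor two be removed?}

In \eqref{eq:pointwise} the factor two arises because the gradient has two
blocks, $W$ and $W^T$, whose averages may reinforce each other. It is optimal
in Lemma~\ref{lem:variance}. Take $n=2\ell$ and let $\mu$ be uniform on a pair
$\{P_0,I-P_0\}$, so that $\rho_n=1/2$. The nonconstant function
$f(P)=(P_{11}-\frac12)^2$ satisfies $f(I-P)=f(P)$. Hence
$Tf(U)=f(UP_0U^T)$, and the lemma holds with equality. We do not determine
the best constant for the particular functions $f_\Sigma$.

\section*{Use of AI}
The arguments and text of this note were produced by an AI system. They have
not been checked in a proof assistant.

\end{document}
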